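# Capacity, Generalization, and a Two-Thirds Law for Linear Readout of Noisy Continuous Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regression capacity counts the randomly mixed neurons needed to fit a continuous variable to a given tolerance. We show that it also measures generalization. For single trials with generic labels, inverse capacity equals the leave-one-out error of the readout that uses the fewest neurons, up to a correction of half a trial. For whole manifolds it gives an upper bound. When the labels carry independent noise whose density is bounded above and below on the tolerance band and vanishes outside it, we determine the capacity of arbitrary responses and targets, up to constants and with high probability. The answer depends only on the smallest readout norm and on the distances of the responses to subspaces. For isotropic random linear tasks with uniform noise on that band, no decoder improves on inverse capacity by more than a universal factor, whatever the response distribution.

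## I. Introduction

An animal that has learned to judge the size of an object from a few encounters must get it right on the next one. A neural code for a continuous variable is therefore useful only if a readout fitted on some trials works on others.

Manifold capacity theory evaluates a code by a different criterion: the number of neurons needed to fit the data at hand [2, 3]. Slatton, Chou and Chung recently extended this theory to continuous variables [1]. They computed regression capacity for Gaussian ensembles of points and spheres, and found that it ranks stages of the visual system in the same order as cross-validated decoding. Capacity-based quantities have also served as empirical markers of generalization in deep networks [4, 5].

These findings leave two questions. Why should a measure of fitting predict performance on new trials? And which geometric features determine it when the responses are not Gaussian? Spectral theories of learning curves [6, 7] rely on Gaussian statistics and high-dimensional limits. Conic integral geometry describes the transition to regressibility in detail [8–10], but leaves its location as an average over solutions of a convex program. Margin arguments [11] bound the required dimension from above only.

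In this Letter we address both questions at finite size, with no distributional assumption on the responses. We first identify inverse capacity with a cross-validation error. Our main result is a two-sided geometric formula for capacity, valid when independent label noise fills the tolerance band. Finally, for random linear tasks with uniform noise on this band, we show that inverse capacity is within a constant factor of the best error attainable by any decoder. All proofs are in the Supplementary Materials (SM).

## II. Theoretical framework

We use the instance-based model of [1]. There are $P$ finite manifolds $\mathcal M^\mu\subset\mathbb R^N$ with labels $y^\mu$, and a tolerance $\varepsilon>0$. The admissible readouts form the polyhedron
$$\mathcal A=\{w:\ |w\cdot x-y^\mu|\le\varepsilon\ \text{ for all }\mu\text{ and }x\in\mathcal M^\mu\}.$$
The data are *regressible* if $\mathcal A\ne\varnothing$. Let $\mathcal A^+$ be the cone generated by $\mathcal A$, and let $t\sim\mathcal N(0,I_N)$. The critical dimension and the capacity are given by
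$$N_{\rm ib}=\mathbb E_t\operatorname{dist}^2(t,\mathcal A^+),\qquad \alpha_{\rm ib}=P/N_{\rm ib}.$$
If $0\in\mathcal A$, no neuron is needed and we set $N_{\rm ib}=0$.

### A. Capacity as a cross-validation error

Add randomly mixed neurons one at a time until the data become regressible. Among the admissible readouts, choose the one that puts the least weight on the last neuron. We call it the *minimal readout*. It *misses* a manifold if its error exceeds $\varepsilon$ at some point of that manifold.

Let $\mathrm{CV}$ be the fraction of manifolds missed in leave-one-out cross-validation, averaged over the random mixing. For every regressible dataset with $0\notin\mathcal A$,
$$\mathrm{CV}\ \le\ \frac1{\alpha_{\rm ib}}+\frac1{2P}.\tag{1}$$
For point-like manifolds, **equality holds** for all responses and almost all labels (Theorem 1). For independent samples, averaging gives the corresponding statement about the error on a new manifold.

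The counting argument behind Eq. (1) is known from randomized linear programming and scenario optimization [13, 14]. Its role here is to make the next two results statements about both capacity and generalization.

### B. A geometric law for arbitrary responses

From now on each trial is a point-like manifold $x^\mu$. Fix any responses $x^\mu$ and any target values $\theta^\mu$. The labels are $y^\mu=\theta^\mu+u^\mu$, where the errors $u^\mu$ are independent and uniform on $[-\varepsilon,\varepsilon]$. Errors of exactly this kind arise when each target is rounded to an independently shifted grid of spacing $2\varepsilon$. Other densities on $[-\varepsilon,\varepsilon]$ that are bounded above and below change only the constants.

Define
$$B=\min_{w\in\mathcal A}\|w\|,\qquad L_k=\min_{\dim V=k}\ \sum_{\mu=1}^P\operatorname{dist}(x^\mu,V).$$
Thus $B$ is the norm of the support vector regression solution, and $L_k$ is the variability left outside the best $k$-dimensional linear subspace. Outside an event of small probability, regressible data satisfy the *two-thirds law*
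$$\boxed{\ N_{\rm ib}\ \asymp\ \Psi:=\min_{0\le k\le N}\left\{k+\left(\frac{B\,L_k}{\varepsilon}\right)^{2/3}\right\}.\ }\tag{2}$$
Here $\asymp$ means equality up to universal factors and an additive term of order $1+\lambda$, where $2e^{-\lambda}$ bounds the exceptional probability (Theorem 2). The constants do not depend on $N$, $P$ or the conditioning of the responses.

The two terms describe two ways of handling variability. A readout can cancel $k$ directions at the cost of one neuron each, and average over the rest. With $m$ neurons, the averaged remainder pushes about $BL_k/(\varepsilon\sqrt m)$ trials out of tolerance. Each such trial costs one more neuron, and equating their number with $m$ gives the exponent $2/3$. Theorem 2 shows that this strategy works for any arrangement of responses and cannot be substantially improved.

### C. Comparison with the best possible decoder

Now draw the responses independently from an arbitrary distribution. Let $\theta^\mu=w_*\cdot x^\mu$ for a random task $w_*\sim\mathcal N(0,s^2I_N)$, with uniform label errors as above.

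After $P-1$ training trials, let $\mathcal E_{\min}$ be the probability that the minimal readout misses the next trial. Let $\mathcal E_{\rm opt}$ be the smallest such probability over all decoders, including nonlinear ones that know the response distribution. Theorem 3 states that
$$\mathcal E_{\rm opt}\ \asymp\ \mathcal E_{\min}\ \asymp\ \mathbb E\,\alpha_{\rm ib}^{-1}\ \asymp\ \min_V\left\{\frac{\dim V}{P}+\mathbb E_x\min\Big(1,\frac{s\operatorname{dist}(x,V)}{\varepsilon}\Big)\right\}.\tag{3}$$
This holds up to universal factors, with no additive term, for every $P$ and $N$. No moment assumption is needed.

Fast rates for linear regression with uniform noise are known for particular classes of designs [12]. Equation (3) gives the order of the whole optimal learning curve under the Gaussian prior, for every response distribution.

## III. Examples

*High-dimensional nuisance variability.* Let $x^\mu=\theta^\mu a_0+R\,a_\mu$, with $a_0,\dots,a_P$ orthonormal, $\theta^\mu=\pm1$, $R^2\le P$ and $\varepsilon\le1/4$.

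The readout $a_0$ is admissible, so $B\le1$. Averaging the constraints $\theta^\mu w\cdot x^\mu\ge1/2$ gives $B\ge 8^{-1/2}$. Also $L_1\le RP$, $L_P=0$ and $L_k\ge R(P-k)$. Equation (2) therefore gives
$$N_{\rm ib}\asymp\min\{P,\ (RP/\varepsilon)^{2/3}\}.$$
The signal is one-dimensional, yet the number of neurons required keeps growing with the number of trials. At fixed $R/\varepsilon$, the cross-validation error of the minimal readout decays as $P^{-1/3}$.

*Codes with equal covariance.* Let $x$ be uniform on the sphere of radius $f^{-1/2}$ with probability $f$, and zero otherwise. Its covariance is $I_N/N$ for every $f$. Take $N\ge2P$ and $s\le\varepsilon\sqrt f$.

The choice $V=\{0\}$ in Eq. (3) gives $s\sqrt f/\varepsilon\le1$, so only subspaces with $\dim V\le P$ can compete. Each of these has $\mathbb E\operatorname{dist}(x,V)\ge\sqrt f/2$. Hence inverse capacity and optimal error are both of order $s\sqrt f/\varepsilon$. Second-order statistics do not determine either quantity, even up to constants.

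## IV. Discussion

Regression capacity was introduced as an alternative to cross-validated decoding. Equation (1) shows that, for generic point-like data, its inverse is itself a cross-validation error. Equation (2) identifies the geometry that this number measures, and Eq. (3) gives a setting in which it is also the information-theoretic limit.

The results have three restrictions.

- Equation (1) concerns the minimal readout. It does not describe other decoders, such as support vector regression.
- Equations (2) and (3) require independent label errors that fill the tolerance band. They do not cover noiseless labels, or one label shared by a whole manifold.
- Optimality in Eq. (3) holds on average over isotropic tasks. A decoder tailored to one fixed task can do better.

We have not optimized the constants.

---

# Supplementary Materials

Section SI treats the minimal readout. Section SII proves four geometric estimates, which are used for the two-thirds law in Sec. SIII and for optimal decoding in Sec. SIV.

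| Symbol | Meaning |
|---|---|
| $e_1,\dots,e_N$ | Haar-random orthonormal basis, independent of the data |
| $E_m,\ \Pi_m$ | span of $e_1,\dots,e_m$, and the orthogonal projection onto it |
| $T$ | smallest $m\ge0$ with $E_m\cap\mathcal A\neq\varnothing$ |
| $\hat w$ | minimal readout |
| $X,\ X_I$ | matrix with rows $x^\mu$, and its rows with $\mu\in I$ |
| $t$ | standard Gaussian vector in $\mathbb R^N$ |

A trial $\mu$ is *tight* at $w$ if $|w\cdot x^\mu-y^\mu|=\varepsilon$.

## SI. Capacity and the Error of the Minimal Readout

### A. Definitions and the mean number of neurons

**Definition 1 (Minimal readout).** Write $w\prec w'$ if the vector $(|e_N\cdot w|,\dots,|e_1\cdot w|)$ is lexicographically smaller than the corresponding vector for $w'$. The minimal readout $\hat w$ is the least element of $\mathcal A$.

A linear functional maps a nonempty polyhedron onto a closed interval, and that interval has a unique point nearest to zero. Fixing the coordinates one after another shows that $\hat w$ exists and is unique. It lies in $E_T$, and $e_T\cdot\hat w\ne0$ if $T\ge1$.

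Convexity of the absolute value gives two further properties. The set $\{w:w\prec\hat w\}$ is convex. If it contains $w$, it also contains the segment $[w,\hat w)$.

The simulated critical dimension of [1] is a median of $T$. We need its mean.

**Lemma 1.** If $\mathcal A$ is a nonempty polyhedron and $0\notin\mathcal A$, then
$$\mathbb ET=N_{\rm ib}+\tfrac12,\qquad \operatorname{Var}T\le2N_{\rm ib},\qquad N_{\rm ib}\ge\tfrac12 .$$

*Proof.* The closure $C$ of $\mathcal A^+$ is a polyhedral cone. It is not a subspace, because a hyperplane strictly separates $0$ from $\mathcal A$. Let $U$ be the integer random variable whose law is given by the conic intrinsic volumes of the polar of $C$. We use two published facts:

- $\mathbb EU=N_{\rm ib}$ and $\operatorname{Var}U\le2\mathbb EU$ [9, Prop. 4.3 and Thm. 4.5].
- $\mathbb P(E_m\cap C\ne\{0\})=2\sum_{j\ge1,\ j\text{ odd}}\mathbb P(U=m-j)$. This is the Crofton formula [8, Eq. (5.10)].

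Suppose that $E_m$ meets $C\setminus\{0\}$ but not $\mathcal A$. Then $E_m$ misses the relative interior of $C$, so it lies in a supporting hyperplane of $C$. This hyperplane cuts out a face $F$. The subspaces $E_m$ and $\operatorname{span}F$ share a nonzero vector without spanning $\mathbb R^N$. That event has probability zero for each of the finitely many faces.

The Crofton probability is therefore $\mathbb P(T\le m)$. Adding two consecutive values gives
$$\mathbb P(T\le m)+\mathbb P(T\le m+1)=2\,\mathbb P(U\le m).$$
Thus $U$ has the law of $T$ minus an independent fair Bernoulli variable. This proves the first two claims. The third follows from $T\ge1$. ∎

### B. Formula for the leave-one-out error

**Theorem 1 (Capacity and generalization).** For regressible data, let $K$ be the number of indices $\mu$ such that the minimal readout of the other $P-1$ manifolds misses $\mathcal M^\mu$.

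(i) Always $K\le T$.

(ii) If the manifolds are single points, then for any responses and Lebesgue-almost every regressible label vector, $K=T$ almost surely.

(iii) Suppose that the labelled manifolds are i.i.d. and that $P$ of them are almost surely regressible. The probability $\mathcal E_{\min}$ that the minimal readout of the first $P-1$ misses the last satisfies
$$P\,\mathcal E_{\min}\le\mathbb EN_{\rm ib}+\tfrac12\mathbb P(0\notin\mathcal A)\le2\,\mathbb EN_{\rm ib}.$$
The first inequality is an equality for single points whose labels have a joint density given the responses.

Parts (i) and (ii), together with Lemma 1, give Eq. (1).

*Proof.* (i) If $T=0$, every leave-one-out readout is $0$ and $K=0$. Otherwise consider $P+1$ convex subsets of $E_T$: the set $\{w\prec\hat w\}$ and, for each manifold, the readouts in $E_T$ that fit it.

Their intersection is empty. By Helly's theorem, some subfamily of at most $T+1$ sets has empty intersection. It must include $\{w\prec\hat w\}$, since the other sets all contain $\hat w$. So at most $T$ manifolds already have minimal readout $\hat w$. Leaving out any other manifold changes nothing and causes no miss.

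(ii) We discard two null events.

First fix the basis, an integer $m$, and a set $I$ for which the vectors $\Pi_mx^\mu$, $\mu\in I$, are dependent. The labels for which all of $I$ is tight at some point of $E_m$ lie in finitely many proper affine subspaces. Hence, for almost all labels, the tight set $I$ of $\hat w$ has independent projections onto $E_T$. In particular,
$$|I|\le T.\tag{S1}$$

Second, given $E_m$, the vector $e_m$ is uniform on its unit sphere. So almost surely, for every $m$, it lies outside the span of any fewer than $m$ of the vectors $\Pi_mx^\mu$.

Now let $T\ge1$, and take any subset of the trials of which fewer than $T$ are tight at $\hat w$. There is a direction in $E_T$ orthogonal to these tight responses but not to $e_T$. A small step along it preserves the subset's constraints and lowers $|e_T\cdot w|$. So $\hat w$ is not minimal for this subset.

Applied to all the trials, this shows $|I|=T$. Applied after deleting some $\mu\in I$, it shows that the leave-one-out readout strictly precedes $\hat w$. That readout is then outside $\mathcal A$, so it misses trial $\mu$. Thus $K\ge T$. Fubini's theorem gives the stated order of quantifiers.

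(iii) Exchangeability gives $P\mathcal E_{\min}=\mathbb EK$. Apply (i), (ii) and Lemma 1. ∎

## SII. Geometric Estimates for Arbitrary Responses

In this section the manifolds are points and $\varepsilon=1$. Put
$$D(s)=\min_V\Big\{\dim V+s\sum_\mu\operatorname{dist}(x^\mu,V)\Big\}=\min_k\{k+sL_k\},\qquad D=D(1).$$
We use three classical facts.

**(F1)** A density proportional to $e^{-\|v\|^2/2}$ times a log-concave function has covariance $\Sigma\preceq I$ [19].

**(F2)** A log-concave density on $\mathbb R$ with standard deviation $\sigma$ is bounded by $1/\sigma$ [20, Lemma 5.5]. Consequently, if $h$ has this density, then $\mathbb P(|h-a|>r)\ge1-2r/\sigma$ for every $a$. Integration gives
$$\mathbb E|h-a|\ge\frac\sigma4,\qquad \mathbb E\min\Big(1,\frac{|h-a|}2\Big)\ge\frac{\min(4,\sigma)}8 .$$
This applies to linear functionals of a log-concave random vector, which are themselves log-concave.

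**(F3)** If unit vectors $b_j\in\mathbb R^k$ and weights $c_j>0$ satisfy $\sum_jc_jb_jb_j^\top=I_k$, then
$$\int\prod_jf_j(b_j\cdot z)^{c_j}\,dz\le\prod_j\Big(\int f_j\Big)^{c_j}$$
for all integrable $f_j\ge0$. This is the geometric Brascamp–Lieb inequality [18].

### A. From covariances to subspaces

**Lemma 2.** Let $\nu$ be a finite measure on $\mathbb R^N$, let $f\ge0$ be concave on $[0,\infty)$, and let $0\preceq\Sigma\preceq I$. Then
$$\inf_V\Big\{\dim V+\int f(\operatorname{dist}^2(x,V))\,d\nu\Big\}\le\operatorname{tr}(I-\Sigma)+\int f(x^\top\Sigma x)\,d\nu .$$

*Proof.* The right side is concave in $\Sigma$. By the spectral theorem, $\Sigma$ is a convex combination of orthogonal projections. At a projection with kernel $V$, the right side equals the expression in braces. ∎

### B. Distance from a Gaussian vector to the admissible set

For $|r|\le1$ and $\ell>0$, define
$$\psi(r;\ell)=\min\big\{1,\ e^{-(1-r)^2/2\ell^2}+e^{-(1+r)^2/2\ell^2}\big\},$$
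and set $\psi(r;0)=0$. Then
$$\tfrac12\int_{-1}^1\psi(r;\ell)\,dr\le\min\{1,\sqrt{\pi/2}\;\ell\}.\tag{S2}$$

**Lemma 3.** For any $w\in\mathcal A$ and any subspace $V$, with $\ell_\mu=\operatorname{dist}(x^\mu,V)$,
$$N_{\rm ib}\le\mathbb E\operatorname{dist}^2(t,\mathcal A)\le\|w\|^2+\dim V+\sum_\mu\psi(y^\mu-w\cdot x^\mu;\ell_\mu).$$

*Proof.* The first inequality holds because $\mathcal A\subset\mathcal A^+$. For the second we use the walk of Lovett and Meka [16] in continuous time.

Let $W_\tau$ be a standard Brownian motion. Start at $w_0=w$ and set $dw_\tau=Q_\tau\,dW_\tau$. Here $Q_\tau$ projects onto the vectors orthogonal to $V$ and to every response that has been tight by time $\tau$. The projection changes finitely often. A tight constraint stays tight, so $w_\tau\in\mathcal A$ throughout.

The martingale $x^\mu\cdot w_\tau$ has quadratic variation at most $\ell_\mu^2$ on $[0,1]$. If $\ell_\mu>0$, the exponential martingale inequality shows that trial $\mu$ is tight by time $1$ with probability at most $\psi(y^\mu-w\cdot x^\mu;\ell_\mu)$. Responses with $\ell_\mu=0$ never affect $Q_\tau$.

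By the Itô isometry,
$$\mathbb E\|W_1-w_1\|^2=\|w\|^2+\int_0^1\mathbb E\operatorname{rank}(I-Q_\tau)\,d\tau .$$
The rank is at most $\dim V$ plus the number of tight trials with $\ell_\mu>0$. Since $W_1$ has the law of $t$, the claim follows. ∎

### C. A volume bound on the spans of responses

The next lemma uses a regularized form of Lewis's change of density [17], combined with (F3) in the manner of Ball [18].

**Lemma 4.** Suppose all $x^\mu\neq0$. There are numbers $\sigma_\mu>0$ with $\sum_\mu\sigma_\mu\le D$ and the following property. If the responses indexed by $I$ are linearly independent with span $F$, then for every $\theta\in\mathbb R^P$ and $\kappa\ge1$,
$$\det(X_IX_I^\top)^{1/2}\int_F\exp\Big(-\frac{\|w\|^2}2-\frac{\|Xw-\theta\|_1}{2\kappa}\Big)dw\ \le\ \prod_{\mu\in I}4\kappa\sigma_\mu .$$

*Proof.* The function $-\log\det\Sigma+\operatorname{tr}\Sigma+2\sum_\mu\|\Sigma^{1/2}x^\mu\|$ attains its minimum on the positive definite matrices. At a minimizer, with $\sigma_\mu=\|\Sigma^{1/2}x^\mu\|$,
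$$\Sigma^{-1}=I+\sum_\mu\frac{x^\mu x^{\mu\top}}{\sigma_\mu}.\tag{S3}$$
Thus $\Sigma\preceq I$. Multiplying by $\Sigma$ and taking the trace gives $\sum_\mu\sigma_\mu=\operatorname{tr}(I-\Sigma)$.

Let $Q$ be the projection onto $V^\perp$. By (S3) and the Cauchy–Schwarz inequality,
$$\operatorname{tr}Q(I-\Sigma)=\sum_\mu\frac{x^{\mu\top}\Sigma Qx^\mu}{\sigma_\mu}\le\sum_\mu\|Qx^\mu\|.$$
Also $\operatorname{tr}(I-Q)(I-\Sigma)\le\dim V$. Adding these and minimizing over $V$ gives $\sum_\mu\sigma_\mu\le D$.

The integral bound is trivial for $I=\varnothing$, so let $k=|I|\ge1$. Let the columns of $O$ be an orthonormal basis of $F$, and put $H=O^\top\Sigma^{-1}O$. The matrix $\Sigma^{-1/2}OH^{-1}O^\top\Sigma^{-1/2}$ is an orthogonal projection, so
$$OH^{-1}O^\top\preceq\Sigma.\tag{S4}$$

Substitute $w=OH^{-1/2}z$ and put $a_\mu=H^{-1/2}O^\top x^\mu$. Equation (S3) becomes
$$I_k=H^{-1}+\sum_\mu a_\mu a_\mu^\top/\sigma_\mu .$$
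Diagonalizing $H^{-1}$ turns this into a decomposition as in (F3), with total weight $k$. A nonzero $a_\mu$ has weight $c_\mu=\|a_\mu\|^2/\sigma_\mu$. By (S4), $c_\mu\le\|a_\mu\|$, and therefore
$$|a_\mu\cdot z-\theta^\mu|\ge c_\mu\Big|\frac{a_\mu\cdot z-\theta^\mu}{\|a_\mu\|}\Big|.$$
Terms with $a_\mu=0$ may be dropped.

Apply (F3) with $e^{-r^2/2}$ along the eigenvectors of $H^{-1}$, and with translates of $e^{-|r|/2\kappa}$ along the $a_\mu$. Each of these functions has integral at most $4\kappa$. So the integral over $F$ is at most $(4\kappa)^k\det H^{-1/2}$.

Finally, by (S4) and Hadamard's inequality,
$$\frac{\det(X_IX_I^\top)}{\det H}=\det(X_IOH^{-1}O^\top X_I^\top)\le\det(X_I\Sigma X_I^\top)\le\prod_{\mu\in I}\sigma_\mu^2 .\qquad∎$$

### D. The cost of suppressing a random readout

**Lemma 5.** For every $s>0$,
$$D(s)\le18\ \mathbb E_t\min_v\Big\{\tfrac12\|t-v\|^2+s\|Xv\|_1\Big\}.$$

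*Proof.* Absorb $s$ into $X$ and put $h(v)=\|Xv\|_1$. Let $\langle\cdot\rangle_t$ denote the average under the density proportional to $e^{-\|v-t\|^2/2-h(v)}$, and let $\Sigma_t$ be its covariance. By (F1), $0\preceq\Sigma_t\preceq I$. Put
$$z(t)=t-\langle v\rangle_t,\qquad\Delta=\mathbb E\operatorname{tr}(I-\Sigma_t).$$

The map $z$ is odd and has Jacobian $I-\Sigma_t$. Gaussian integration by parts and the Gaussian Poincaré inequality give
$$\mathbb E\,z\cdot t=\Delta,\qquad\mathbb E\|z\|^2\le\mathbb E\operatorname{tr}(I-\Sigma_t)^2\le\Delta .$$

Integration by parts in $v$ gives $z=\langle\nabla h\rangle_t$. Every gradient of $h$ has the form $X^\top a$ with $\|a\|_\infty\le1$, so $z\cdot v\le h(v)$ for all $v$. The minimum in the statement is therefore at least $z\cdot t-\frac12\|z\|^2$. Its expectation is at least $\Delta/2$.

Since $h(v)=v\cdot\nabla h(v)$ almost everywhere, a second integration by parts gives
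$$\langle h\rangle_t=N-\langle v\cdot(v-t)\rangle_t=\operatorname{tr}(I-\Sigma_t)+z\cdot t-\|z\|^2 .$$
Hence $\mathbb E\langle h\rangle_t\le2\Delta$. By Lemma 2 and (F2), for every $t$,
$$D\le\operatorname{tr}(I-\Sigma_t)+\sum_\mu\|\Sigma_t^{1/2}x^\mu\|\le\operatorname{tr}(I-\Sigma_t)+4\langle h\rangle_t .$$
Averaging gives $D\le9\Delta$, which proves the lemma. ∎

## SIII. The Two-Thirds Law

### A. The noisy-label model and its capacity

**Theorem 2 (Formula for arbitrary responses and targets).** Fix $x^1,\dots,x^P\in\mathbb R^N$, $\theta\in\mathbb R^P$, $\varepsilon>0$ and $\kappa\ge1$. Let $y^\mu=\theta^\mu+u^\mu$. Assume that the $u^\mu$ are independent and supported on $[-\varepsilon,\varepsilon]$, with densities between $1/(2\kappa\varepsilon)$ and $\kappa/(2\varepsilon)$ on that interval.

For every $\lambda>0$, with probability at least $1-2e^{-\lambda}$, either the data are not regressible or
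$$\frac{\Psi}{340\,\kappa^2}-1-\lambda\ \le\ N_{\rm ib}\ \le\ 22\,\kappa^2(\Psi+1)+\lambda ,$$
where $\Psi$ is defined in Eq. (2).

Dividing responses and labels by $\varepsilon$, we may take $\varepsilon=1$. We may also discard zero responses, because this does not change a nonempty $\mathcal A$ or any $L_k$. We show that each inequality fails with probability at most $e^{-\lambda}$.

### B. Derivation details for the upper bound

We apply Lemma 3 at the readout of least norm. This readout depends on the noise, so we sum over the possible sets of constraints that determine it.

**Step 1: An exponential moment.** We claim that
$$\mathbb E\Big[\mathbf 1_{\mathcal A\ne\varnothing}\,e^{N_{\rm ib}-\frac32B^2}\Big]\le e^{21\kappa^2D}.\tag{S5}$$

The readout of least norm lies in the span of its tight responses. Choose a basis $\{x^\mu\}_{\mu\in I}$ of that span from among them, and call the span $F_I$. For some signs $\eta\in\{\pm1\}^I$, the readout is then the unique $w=w_{I,\eta}\in F_I$ with
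$$w\cdot x^\mu=y^\mu+\eta_\mu\qquad(\mu\in I).$$
For fixed $I$ and $\eta$, this vector depends only on the labels in $I$.

Let $V$ attain $D$, and write $\psi_\mu=\psi(y^\mu-w\cdot x^\mu;\ell_\mu)$. By Lemma 3, the left side of (S5) is at most
$$e^{\dim V}\sum_{I,\eta}e^{|I|}\,\mathbb E\Big[e^{-\|w\|^2/2}\prod_{\mu\notin I}\mathbf 1_{|y^\mu-w\cdot x^\mu|\le1}\,e^{\psi_\mu}\Big],\qquad w=w_{I,\eta}.\tag{S6}$$
The sum runs over all linearly independent sets $I$, including the empty set.

Put $r_\mu=w\cdot x^\mu-\theta^\mu$, and first integrate a label with $\mu\notin I$. Its factor vanishes if $|r_\mu|>2$. Otherwise the indicator has mean at most $1-|r_\mu|/2\kappa$. Using $e^\psi\le1+(e-1)\psi$ and (S2), the factor has mean at most
$$1-\frac{|r_\mu|}{2\kappa}+(e-1)\sqrt{\pi/2}\;\kappa\ell_\mu\ \le\ \exp\Big(-\frac{|r_\mu|}{2\kappa}+6\kappa\ell_\mu\Big).$$
The last step uses $|r_\mu|/2\kappa\le1$ and $e(e-1)\sqrt{\pi/2}<6$.

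Next change variables from the labels in $I$ to $w\in F_I$. The Jacobian is $\det(X_IX_I^\top)^{1/2}$. The density of label $\mu\in I$ is at most $\frac\kappa2\mathbf 1_{|r_\mu-\eta_\mu|\le1}$. Summed over the sign $\eta_\mu$, this is almost everywhere at most $\frac{e\kappa}2e^{-|r_\mu|/2\kappa}$.

The remaining integral is the one in Lemma 4. So (S6) is at most
$$e^{\dim V+6\kappa\sum_\mu\ell_\mu}\sum_I\prod_{\mu\in I}2e^2\kappa^2\sigma_\mu\ \le\ e^{6\kappa D}\prod_\mu(1+15\kappa^2\sigma_\mu)\ \le\ e^{21\kappa^2D}.$$

**Step 2: Choose the scale.** Replacing $X$ by $sX$ leaves $N_{\rm ib}$ unchanged, and replaces $B$ by $B/s$ and $D$ by $D(s)$.

Let $d=\operatorname{rank}X$. The function $D(s)$ is continuous and nondecreasing, from $0$ to $d$. For each integer $1\le j<d$, let $s_j$ be the largest solution of $D(s_j)=j$. Apply Markov's inequality to (S5) at each of these scales. Outside an event of probability $\sum_je^{-j-\lambda}\le e^{-\lambda}$, regressible data satisfy
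$$N_{\rm ib}\le\frac{3B^2}{2s_j^2}+22\kappa^2j+\lambda\qquad\text{for all }1\le j<d.$$

Given $s>0$, take $j=\lceil D(s)\rceil$. If $j<d$, then $s_j\ge s$. If $j=d$, use instead $N_{\rm ib}\le d$, which holds because the closure of $\mathcal A^+$ contains $\ker X$. In both cases, for every $k$,
$$N_{\rm ib}\le\frac{3B^2}{2s^2}+22\kappa^2(k+sL_k+1)+\lambda .$$

Choose $s=\frac12(B^2/L_k)^{1/3}$, taking a limit if $B$ or $L_k$ is zero. The two terms containing $s$ then sum to at most $17\kappa^2(BL_k)^{2/3}$. Minimizing over $k$ proves the upper bound.

### C. Derivation details for the lower bound

Write $M(w)=\|Xw-\theta\|_1$ for the total error of $w$ on the noiseless targets.

**Step 1: A readout with few neurons has small error.** We claim that, for every basis,
$$\mathbb E_y\Big[\mathbf 1_{\mathcal A\neq\varnothing}\exp\Big(\frac{M(\hat w)/\kappa-5T}4\Big)\Big]\le1.\tag{S7}$$
This is a fixed-design analogue of the risk–complexity bounds of scenario optimization [15].

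For a set of trials $I$, let $\mathcal G_I$ be the event that $I$ is regressible and that all its trials are tight at its own minimal readout $\hat w_I$. This event depends only on the labels in $I$. Given those labels, let $\pi_\mu$ be the probability that $\hat w_I$ misses trial $\mu\notin I$.

Let $S\supset I$. Then $S$ is regressible with tight set $I$ at its minimal readout if and only if $\mathcal G_I$ holds and $\hat w_I$ fits $S\setminus I$ strictly. Indeed, by the segment property stated after Definition 1, deleting constraints that are not tight leaves the minimal readout unchanged.

Let $S$ contain each trial independently with probability $1/2$. The events just described are disjoint for different $I$, so
$$\sum_I2^{-|I|}\,\mathbb E\Big[\mathbf 1_{\mathcal G_I}\prod_{\mu\notin I}\big(1-\tfrac12\pi_\mu\big)\Big]\le1 .$$
Now use $1-\pi/2\ge(1-\pi)e^{\pi/2}$ for $\pi\in[0,1]$. On $\mathcal G_I$, the product $\prod_{\mu\notin I}(1-\pi_\mu)$ is the conditional probability that the full data are regressible with tight set $I$. Hence, with $I$ now denoting that tight set,
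$$\mathbb E\Big[\mathbf 1_{\mathcal A\ne\varnothing}\,2^{-|I|}\exp\Big(\tfrac12\sum_{\mu\notin I}\pi_\mu\Big)\Big]\le1 .$$

The residuals $r_\mu=\hat w\cdot x^\mu-\theta^\mu$ satisfy $|r_\mu|\le2$, and so $\pi_\mu\ge|r_\mu|/2\kappa$. By (S1), $|I|\le T$ almost surely. The exponent is therefore at least $M(\hat w)/4\kappa-T/2$. Since $\frac12+\log2<\frac54$, (S7) follows.

**Step 2: Restrict to accurate readouts.** Average (S7) over the basis and apply Markov's inequality in $y$. Outside an event of probability $e^{-\lambda}$, regressible labels satisfy
$$\mathbb E_{\rm basis}\exp\big((M(\hat w)/\kappa-5T)/4\big)\le e^\lambda .$$
Fix such labels. If $B=0$ then $\Psi=0$, so assume $B>0$. Put $n=N_{\rm ib}+\lambda+1$.

By Lemma 1 and two more applications of Markov's inequality, with probability at least $1/2$ over the basis we have both
$$T\le4N_{\rm ib}+2\le4n-2\qquad\text{and}\qquad M(\hat w)\le\kappa(5T+4\lambda+4\log4)\le20\kappa n .$$

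Consider the nonempty polyhedron $\mathcal A'=\{w\in\mathcal A:M(w)\le20\kappa n\}$. Let $T'$ and $N'$ be the analogues of $T$ and $N_{\rm ib}$ for $\mathcal A'$. We have shown that $\mathbb P(T'\le4n-2)\ge1/2$.

A mean exceeds a median by at most one standard deviation. Lemma 1 therefore gives $N'\le4n-2+\sqrt{2N'}$. Since $\sqrt{2N'}\le1+N'/2$,
$$N'\le8n.\tag{S8}$$

**Step 3: Compare opposite Gaussian vectors.** Take $w,w'\in\mathcal A'$ and $a,a'>0$, and put
$$q=t-aw,\qquad q'=-t-a'w'.$$
Since $\mathcal A$ is convex,
$$(a+a')B\le\|aw+a'w'\|\le\|q\|+\|q'\|.$$

Define $v=\frac{aa'}{a+a'}(w-w')$. Then $t-v=\frac{a'q-aq'}{a+a'}$, so
$$\|t-v\|^2\le\|q\|^2+\|q'\|^2 .$$
The targets cancel in the difference $w-w'$, which gives
$$\|Xv\|_1\le\frac{a+a'}4\big(M(w)+M(w')\big)\le\frac{10\kappa n}B\big(\|q\|+\|q'\|\big).$$

Let $\|q\|$ and $\|q'\|$ tend to the distances of $t$ and $-t$ from the cone generated by $\mathcal A'$. Both distances have mean square $N'$. Lemma 5 with $s=B/(20\kappa\sqrt n)$, together with (S8), yields
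$$D(s)\le18\big(N'+\sqrt{nN'}\big)\le198\,n .$$

Let $k$ attain $D(s)$. By the arithmetic–geometric mean inequality,
$$(BL_k)^{2/3}=(sL_k)^{2/3}(B^2/s^2)^{1/3}\le sL_k+\frac{B^2}{3s^2}.$$
Therefore $\Psi\le198n+\frac{400}3\kappa^2n\le340\kappa^2n$. This is the lower bound, and Theorem 2 is proved. ∎

## SIV. Optimal Decoding of Random Linear Tasks

### A. The random-task model and its learning curve

**Theorem 3 (Capacity and the optimal error).** Let $x^1,\dots,x^P$ be i.i.d. from any distribution on $\mathbb R^N$. Let $w_*\sim\mathcal N(0,s^2I_N)$ with $s>0$, and let the $u^\mu$ be uniform on $[-\varepsilon,\varepsilon]$, all independently. Set $y^\mu=w_*\cdot x^\mu+u^\mu$.

Let $\mathcal E_{\rm opt}$ be the infimum of $\mathbb P(|\hat y-y^P|>\varepsilon)$ over all predictions $\hat y$ computed from $x^P$, the first $P-1$ trials and independent randomness. Put
$$\mathcal D=\min_V\Big\{\dim V+P\,\mathbb E_x\min\Big(1,\frac{s\operatorname{dist}(x,V)}\varepsilon\Big)\Big\}.$$
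Then
$$\frac{\mathcal D}{16}\ \le\ P\,\mathcal E_{\rm opt}\ \le\ P\,\mathcal E_{\min}\ \le\ 2\,\mathbb EN_{\rm ib}\ \le\ 8\,\mathcal D .$$

### B. Derivation details for Theorem 3

Rescale so that $s=\varepsilon=1$. The second inequality is immediate. The third is Theorem 1(iii), which applies because $w_*\in\mathcal A$.

**Step 1: Bound the critical dimension.** Write $\mathcal A=w_*+\mathcal A_0$, where
$$\mathcal A_0=\{v:\ |v\cdot x^\mu-u^\mu|\le1\text{ for all }\mu\}.$$
This set contains $0$ and is independent of $w_*$. Since $t-w_*$ has the law of $\sqrt2\,t$,
$$\mathbb EN_{\rm ib}\le\mathbb E\operatorname{dist}^2(t,\mathcal A)=2\,\mathbb E\operatorname{dist}^2(t,\mathcal A_0/\sqrt2).$$

Apply Lemma 3 at $w=0$ to the responses $\sqrt2x^\mu$ with labels $u^\mu$, and then use (S2). For every $V$,
$$\mathbb EN_{\rm ib}\le2\Big(\dim V+P\,\mathbb E\min\{1,\sqrt\pi\operatorname{dist}(x,V)\}\Big).$$
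Hence $\mathbb EN_{\rm ib}\le2\sqrt\pi\,\mathcal D\le4\mathcal D$, which is the last inequality.

**Step 2: Bound the error of every decoder.** After $m$ trials, the posterior of $w_*$ is the standard Gaussian conditioned on their admissible set. Let $\Sigma_m$ be its covariance, so that $\Sigma_m\preceq I$ by (F1). Put $\sigma=\|\Sigma_{P-1}^{1/2}x^P\|$.

Given the first $P-1$ trials and $x^P$, the variable $h=w_*\cdot x^P$ is log-concave with standard deviation $\sigma$. Given $h$ as well, a prediction $\hat y$ misses with probability $\min(1,|h-\hat y|/2)$. By (F2),
$$\mathcal E_{\rm opt}\ge\tfrac18\,\mathbb E\min(4,\sigma).\tag{S9}$$

**Step 3: Bound the variance removed by the data.** We claim that
$$\mathbb E\operatorname{tr}(I-\Sigma_P)\le P\,\mathbb E\min(2,\sigma).\tag{S10}$$

Let $b$ be the posterior mean after all $P$ trials. Apply the divergence theorem on $\mathcal A$ to the field $(w-b)e^{-\|w\|^2/2}$, and normalize. The volume integral is $\operatorname{tr}(I-\Sigma_P)$. Almost surely the bounding hyperplanes are distinct, so the boundary integral splits into contributions $J_1,\dots,J_P$ from the individual trials. These have equal expectations, and a zero response contributes nothing.

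To compute $\mathbb EJ_P$, condition on the first $P-1$ trials and on $x^P\neq0$. Let $g$ be the conditional density of $h$ and $G$ its distribution function. Write
$$Z(y)=\int_{y-1}^{y+1}g,\qquad c(y)=\mathbb E\big[h\,\big|\,|h-y|\le1\big].$$
With $y=y^P$ we have $b\cdot x^P=c(y)$. The two walls of the last trial contribute
$$J_P=\frac{g(y+1)\,\big(y+1-c(y)\big)+g(y-1)\,\big(c(y)-y+1\big)}{Z(y)} .$$

The label $y^P$ has conditional density $Z(y)/2$, which cancels the denominator. The conditional mean of $J_P$ is therefore
$$\frac12\int g(a)\big(a-c(a-1)\big)\,da+\frac12\int g(a)\big(c(a+1)-a\big)\,da .$$

Each integral is at most $2$. Moreover $c(a+1)\le\mathbb E[h\mid h\ge a]$. By Fubini's theorem, the second integral is at most
$$\mathbb E\big[h\cdot\big(-\log(1-G(h))\big)\big]-\mathbb Eh .$$
The variable $-\log(1-G(h))$ is exponential, with mean and variance one. The last display is thus a covariance, and is at most $\sigma$. Reflection gives the same bound for the first integral. This proves (S10).

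**Step 4: Extract a subspace.** Apply Lemma 2 with $\Sigma=\Sigma_{P-1}$, with $f(r)=\min(1,\sqrt r)$, and with $\nu$ equal to $P$ times the response distribution. Averaging over the training trials gives
$$\mathcal D\le\mathbb E\operatorname{tr}(I-\Sigma_{P-1})+P\,\mathbb E\min(1,\sigma).$$
By the law of total variance, $\mathbb E\operatorname{tr}\Sigma_P\le\mathbb E\operatorname{tr}\Sigma_{P-1}$. Combining this with (S10) and (S9),
$$\mathcal D\le2P\,\mathbb E\min(4,\sigma)\le16\,P\,\mathcal E_{\rm opt}.$$
This is the first inequality of Theorem 3. ∎
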